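# Necessary and Sufficient Conditions for Steady-State Convergence of Constant-Stepsize Nonsmooth Contractive SA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when the scaled steady state of contractive stochastic approximation (SA) converges as the stepsize vanishes. Earlier theorems assume that the mean operator is directionally differentiable at its fixed point. We assume no differentiability, and we allow multiplicative Markovian noise with only two moments. We identify all limit points of the steady state and show that a limit, when it exists, is the invariant law of a diffusion with positively homogeneous drift. For nondegenerate noise, convergence holds if and only if two scalar quantities converge: the divergence of the rescaled operator, and its component along the gradient of that invariant density. Directional differentiability is therefore not necessary in general, although it is necessary for SGD and for almost every gain matrix near the identity. We also characterize Gaussian limits and classify all convergent recursions in the plane.

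## 1. Introduction

Constant-stepsize SA approximates the fixed point $\theta^*$ of a mean operator $\mathcal T=\mathbb E_x[\widetilde{\mathcal T}(x,\cdot)]$ on $\mathbb R^d$ through the recursion
$$\theta_{t+1}=\theta_t+\alpha\big(\widetilde{\mathcal T}(x_t,\theta_t)-\theta_t\big).\tag{1}$$
When $\mathcal T$ is a contraction, the steady state $\theta^{(\alpha)}$ fluctuates around $\theta^*$ on the scale $\sqrt\alpha$. *Steady-state convergence* means that $Y^{(\alpha)}=(\theta^{(\alpha)}-\theta^*)/\sqrt\alpha$ has a limit law as $\alpha\to0$. The mean of this law is the coefficient of $\sqrt\alpha$ in the asymptotic bias.

Zhang, Huo, Chen and Xie (2024, Theorem 2) proved steady-state convergence in $W_2$ for i.i.d. noise with four moments. They assume one-sided directional differentiability:

> **(DD)** For every $y$, the quotient $\mathcal T_r(y):=\big(\mathcal T(\theta^*+ry)-\theta^*\big)/r$ converges as $r\downarrow0$.

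They exhibit a contraction that violates (DD), and leave the treatment of such operators open. Zhang and Xie (2026) extend the theorem to Markovian noise, again under (DD). Both results give sufficient conditions only.

**Our Contributions:** We replace these conditions by an equivalence that covers every contraction.

- Theorem 1 identifies all limit points of $Y^{(\alpha)}$ under a second moment assumption. Proposition 1 shows that the second moment is needed.
- Theorem 2, the main result, gives a necessary and sufficient condition for convergence and identifies the limit. Corollary 1 gives an explicit necessary and sufficient condition for a Gaussian limit.
- Theorem 3 proves the converse of the earlier theorems for SGD and for generic gain matrices.
- Theorem 4 lists all planar operators whose steady state converges. Some have no directional derivative in any direction.

The results are qualitative. We do not address convergence rates.

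### 1.1 Challenges of Applying Existing Techniques without Differentiability

Prelimit coupling compares the recursions with stepsizes $\alpha$ and $\alpha/k$. It needs the drifts $\mathcal T_{\sqrt\alpha}$ and $\mathcal T_{\sqrt{\alpha/k}}$ to be close, and (DD) supplies this.

Without (DD), the drift keeps changing as $\alpha\to0$. This alone does not prevent convergence, because a stationary density $\rho$ is unchanged when a field $V$ with $\operatorname{div}(\rho V)=0$ is added to the drift. An exact criterion must determine which oscillations of $\mathcal T_r$ are invisible in this sense.

### 1.2 Tangent Map Technique

**Step 1: Reduction to tangent maps.** We call the limit points of $\mathcal T_r$ tangent maps. The steady state converges exactly when the diffusions driven by all tangent maps share one invariant law.

**Step 2: Averaging over scales.** The stationarity equation is affine in the drift. A shared law is therefore also invariant for an average of $\mathcal T_r$ over $\log r$, and this average $H$ is positively homogeneous.

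**Step 3: Separation by dilation.** Dilations of a tangent map $F$ are tangent maps. So $\rho\operatorname{div}V+\langle V,\nabla\rho\rangle=0$ holds for every dilation $V$ of $F-H$. The two terms scale differently, and each must vanish.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_c$ for the contraction norm and its operator norm, and $\|X\|_{L^2}=(\mathbb E\|X\|_c^2)^{1/2}$. The law of $X$ is $\mathcal L(X)$, and $W_2$ is the Wasserstein distance for $\|\cdot\|_c$. The dilation of a map $F$ is $F_r(y)=F(ry)/r$. Divergences are taken in the sense of distributions. Constants $C$ do not depend on the stepsize or on time.

**Paper organization.** Section 2 contains the model and main results, and Section 3 applies them. Related work and all proofs are in the appendices.

## 2. Contractive Stochastic Approximation without Differentiability

### 2.1 Model Setup

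Let $\{x_t\}$ be a stationary Markov chain with kernel $P$ and marginal law $\mu$. Let $\widetilde{\mathcal T}$ be jointly measurable and set $\mathcal T(\theta)=\int\widetilde{\mathcal T}(x,\theta)\,\mu(dx)$. The initial point $\theta_0$ is square integrable and independent of the chain.

**Assumption 1 (Contraction).** For some $\gamma\in(0,1)$ and all $\theta,\theta'$, we have $\|\mathcal T(\theta)-\mathcal T(\theta')\|_c\le\gamma\|\theta-\theta'\|_c$.

**Assumption 2 (Noise).** For some $q<1$ and $L<\infty$:

1. $\sup_x\|P^k(x,\cdot)-\mu\|_{\rm TV}\le Lq^k$ for all $k\ge0$.
2. $\int\|\widetilde{\mathcal T}(x',\theta)-\widetilde{\mathcal T}(x',\theta')\|_c^2\,P(x,dx')\le L\|\theta-\theta'\|_c^2$ for all $x,\theta,\theta'$.
3. The function $w(x):=\widetilde{\mathcal T}(x,\theta^*)-\theta^*$ belongs to $L^2(\mu)$.

The long-run covariance $\Sigma=\lim_n n^{-1}\operatorname{Var}\big(\sum_{t<n}w(x_t)\big)$ then exists. It may be singular.

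Put $Y_t=(\theta_t-\theta^*)/\sqrt\alpha$. For small $\alpha$ this sequence is bounded in $L^2$ (Appendix C). We let $\mathcal L(Y^{(\alpha)})$ be any weak limit point of $\mathcal L(Y_t)$ as $t\to\infty$. All results hold for every such choice. For i.i.d. noise, our assumptions are those of Theorem 1 of Zhang et al. (2024), so $Y^{(\alpha)}$ has the unique scaled stationary law.

### 2.2 Limit Points of the Steady State

Let $\mathcal C$ be the set of $\gamma$-contractions $F$ of $(\mathbb R^d,\|\cdot\|_c)$ with $F(0)=0$, under locally uniform convergence. It is convex and, by Arzelà–Ascoli, compact. It contains every $\mathcal T_r$.

Let $\operatorname{Tan}\subset\mathcal C$ be the set of limit points of $\mathcal T_r$ as $r\downarrow0$. This set is a singleton exactly when (DD) holds. It is closed under dilations, since $(\mathcal T_r)_s=\mathcal T_{rs}$.

For $F\in\mathcal C$, let $\pi_F$ be the unique invariant law (Lemma 1) of
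$$dX_s=(F(X_s)-X_s)\,ds+\Sigma^{1/2}dB_s.\tag{2}$$

**Theorem 1 (Limit Points).** *Under Assumptions 1 and 2,*
$$\lim_{\alpha\to0}W_2\big(\mathcal L(Y^{(\alpha)}),\pi_{\mathcal T_{\sqrt\alpha}}\big)=0.$$
*The limit points of $\mathcal L(Y^{(\alpha)})$ as $\alpha\to0$, whether weak or in $W_2$, are exactly the laws $\pi_F$ with $F\in\operatorname{Tan}$.*

In particular, the limit points of the scaled bias $(\mathbb E[\theta^{(\alpha)}]-\theta^*)/\sqrt\alpha$ are the means of these laws. The moment assumption on $w$ is optimal.

**Proposition 1 (Necessity of Two Moments).** *Let $\widetilde{\mathcal T}(x,\theta)=\mathcal T(\theta)+w(x)$ with i.i.d. noise, and let Assumption 1 hold. If (1) has stationary laws whose scaled versions are tight along some sequence $\alpha\to0$, then $\mathbb E|w(x_0)|^2<\infty$.*

### 2.3 Steady-State Convergence and Characterization of the Limit

By compactness, the maps
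$$A_n=\frac1n\int_0^n\mathcal T_{e^{-u}}\,du\in\mathcal C\tag{3}$$
have a limit point as $n\to\infty$. Fix any such limit point $H$. It is positively homogeneous (Lemma 2), and it is the directional derivative when (DD) holds.

**Theorem 2 (Steady-State Convergence).** *Under Assumptions 1 and 2, the following are equivalent.*

*(i) $Y^{(\alpha)}$ converges in distribution as $\alpha\to0$.*

*(ii) $W_2(\mathcal L(Y^{(\alpha)}),\pi_H)\to0$ as $\alpha\to0$.*

*(iii) For every $\phi\in C_c^\infty(\mathbb R^d)$, the integral $\int\langle\mathcal T_r,\nabla\phi\rangle\,d\pi_H$ converges as $r\downarrow0$.*

*If $\Sigma\succ0$, then $\pi_H$ has a positive $C^1$ density $\rho$, and (i)–(iii) hold if and only if both of the following hold as $r\downarrow0$.*

*(D) $\operatorname{div}\mathcal T_r$ converges in the sense of distributions.*

*(N) $\langle\mathcal T_r(y),\nabla\rho(y)\rangle$ converges for every $y$.*

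Since (DD) implies (iii), this contains Theorem 2 of Zhang et al. (2024), with two moments in place of four. Statement (ii) gives the bias expansion
$$\mathbb E[\theta^{(\alpha)}]=\theta^*+\sqrt\alpha\int y\,\pi_H(dy)+o(\sqrt\alpha).$$
Moreover, $H$ itself satisfies (DD). Dropping (DD) thus produces new convergent recursions but no new limit laws.

For Gaussian limits, the criterion involves neither $H$ nor an unknown density.

**Corollary 1 (Gaussian Limits).** *Let Assumptions 1 and 2 hold with $\Sigma\succ0$, and let $Q\succ0$. Then $Y^{(\alpha)}\Rightarrow\mathcal N(m,Q^{-1})$ if and only if $m=0$ and, as $r\downarrow0$,*
$$\operatorname{div}\mathcal T_r\to d-\tfrac12\operatorname{tr}(\Sigma Q),\qquad \langle y-\mathcal T_r(y),Qy\rangle\to\tfrac12\langle Qy,\Sigma Qy\rangle\quad\text{for all }y.\tag{4}$$

**Example 1.** In $\mathbb R^3$, take $\Sigma=I$ and $\mathcal T(y)=\frac{y_3}{4|y|}(-y_2,y_1,0)$, with $\mathcal T(0)=0$. This Euclidean $\frac12$-contraction is positively homogeneous and not differentiable at $0$. It is divergence free and orthogonal to $y$, so (4) holds with $Q=2I$ and the limit is $\mathcal N(0,I/2)$.

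Zhang et al. (2024) conjecture, after their Theorem 3, that a nonzero $\sqrt\alpha$ bias persists for more general nonsmooth operators. The example shows that nondifferentiability and nondegenerate noise do not suffice for this.

## 3. Applications to SGD, Matrix Gains and Planar SA

Throughout this section, Assumptions 1 and 2 hold and $\Sigma\succ0$.

### 3.1 Necessity of Directional Differentiability

SGD corresponds to $\mathcal T=\mathrm{id}-\nabla f$. We also consider the recursion with a gain matrix $K$:
$$\theta_{t+1}=\theta_t+\alpha K\big(\widetilde{\mathcal T}(x_t,\theta_t)-\theta_t\big),\qquad \|K-I\|_c<\frac{1-\gamma}{1+\gamma}.\tag{5}$$

**Theorem 3 (Converse Results).**

1. *Let $\mathcal T=\mathrm{id}-\nabla f$. Then $Y^{(\alpha)}$ converges in distribution if and only if (DD) holds. It has a Gaussian limit if and only if $\nabla f$ is differentiable at $\theta^*$.*
2. *Let $\mathcal T$ be arbitrary. If (DD) holds, the scaled steady state of (5) converges for every $K$. If (DD) fails, there is a matrix $M\ne0$, depending only on $\mathcal T$, such that it does not converge for any $K$ with $\operatorname{tr}(KM)\ne0$.*

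Part 1 covers every scalar recursion. In particular, it settles the example $\mathcal T(\theta)=0.4\theta+0.1\theta\sin(\ln|\theta|)$ of Zhang et al. (2024): its scaled steady state has no limit.

### 3.2 Classification in the Plane

Let $J$ denote rotation by $\pi/2$.

**Theorem 4 (Planar SA).** *Let $d=2$ and suppose (DD) fails. Then $Y^{(\alpha)}$ converges in distribution if and only if*
$$\mathcal T(\theta^*+y)=\theta^*+y-\tfrac12\Sigma\nabla U(y)+\omega(U(y))\,J\nabla U(y)+o(|y|)\quad\text{as }y\to0,\tag{6}$$
*for some bounded continuous $\omega:(0,\infty)\to\mathbb R$ and some $U\in C^1(\mathbb R^2)$ that is positive off the origin and positively homogeneous of degree two. The limit then has density proportional to $e^{-U}$.*

*For a given $\mathcal T$ violating (DD), all covariances $\Sigma\succ0$ that give convergence are proportional.*

**Example 2.** The Euclidean $\frac12$-contraction $\mathcal T(y)=\frac14\sin(\ln|y|)\,Jy$ has no directional derivative at $0$ in any direction. If $\Sigma=\sigma^2I$, then (6) holds with $U=|y|^2/\sigma^2$, and the limit is $\mathcal N(0,\sigma^2I/2)$. For every other $\Sigma\succ0$ there is no limit.

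## 4. Conclusion

With nondegenerate noise of finite variance, steady-state convergence of contractive SA is equivalent to (D) and (N). Directional differentiability is a stronger condition, but it becomes necessary once the gain is allowed to vary. In dimensions one and two, it also becomes necessary once the noise covariance is allowed to vary. We do not know whether varying the covariance alone forces (DD) when $d\ge3$.

## References

- Bedford, T., Fisher, A. M. (1992). Analogues of the Lebesgue density theorem for fractal sets of reals and integers. *Proc. London Math. Soc.* 64.
- Benveniste, A., Métivier, M., Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations.* Springer.
- Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley.
- Bogachev, V. I., Krylov, N. V., Röckner, M., Shaposhnikov, S. V. (2015). *Fokker–Planck–Kolmogorov Equations.* AMS.
- Chen, Z., Mou, S., Maguluri, S. T. (2022). Stationary behavior of constant stepsize SGD type algorithms: An asymptotic characterization. arXiv:2111.06328.
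- Ethier, S. N., Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence.* Wiley.
- Hwang, C.-R., Hwang-Ma, S.-Y., Sheu, S.-J. (2005). Accelerating diffusions. *Ann. Appl. Probab.* 15.
- Kersting, G. D. (1978). A weak convergence theorem with application to the Robbins–Monro process. *Ann. Probab.* 6.
- Kushner, H. J., Yin, G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications.* Springer.
- Liu, H., Liu, Z. (2025). Inversions of stochastic processes from ergodic measures of nonlinear SDEs. arXiv:2512.01307.
- Pflug, G. C. (1986). Stochastic minimization with constant step-size: Asymptotic laws. *SIAM J. Control Optim.* 24.
- Teschl, G. (2012). *Ordinary Differential Equations and Dynamical Systems.* AMS.
- Wang, Z., Wang, Y., Narang, I., Wang, F., Wang, Y., Maguluri, S. T. (2026). Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.
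- Zhang, Y., Huo, D., Chen, Y., Xie, Q. (2024). Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023.
- Zhang, Y., Xie, Q. (2026). Steady-state convergence of stochastic approximation. arXiv:2609.14922.

## Appendix A. Additional Related Work

**Results on SA.** Gaussian steady-state limits for smooth dynamics appear in Pflug (1986) and Chen et al. (2022). Wang et al. (2026) and Zhang and Xie (2026) give rates. Kersting (1978) found non-normal limits for scalar recursions with decreasing stepsizes.

The reduction to additive noise in Appendix C follows the strategy of Zhang et al. (2024) and Zhang and Xie (2026). We carry it out with the standard Poisson equation method (Benveniste et al. 1990), followed by a classical diffusion approximation (Kushner and Yin 2003).

**Invariant laws and blow-ups.** Drift perturbations that preserve an invariant law are well known (Hwang et al. 2005). Liu and Liu (2025) study when an invariant law determines the drift, and the integration by parts used below for gradient drifts is standard. Tangent maps are the usual blow-ups of geometric measure theory. Averaging them over logarithmic scales is in the spirit of Bedford and Fisher (1992). What we add is the use of dilation invariance in the stationarity equation, which yields the criterion and its consequences.

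## Appendix B. Technical Lemmas

Write $\mathcal A_F\phi=\frac12\operatorname{tr}(\Sigma\nabla^2\phi)+\langle F-\mathrm{id},\nabla\phi\rangle$ for the generator of (2). We use four known results.

**Fact 1** (Echeverría's theorem; Ethier and Kurtz 1986, Theorem 4.9.17, with uniqueness for Lipschitz SDEs). A probability measure $\nu$ is invariant for (2) if and only if $\int\mathcal A_F\phi\,d\nu=0$ for all $\phi\in C_c^\infty$.

**Fact 2** (Bogachev et al. 2015, Chapter 1). If $\Sigma\succ0$, such a $\nu$ has a strictly positive continuous density $\rho$, which lies in $W^{1,p}_{\rm loc}$ for all $p<\infty$.

It follows that $\frac12\operatorname{tr}(\Sigma\nabla^2\rho)=\operatorname{div}(\rho(F-\mathrm{id}))\in L^p_{\rm loc}$. Interior elliptic regularity gives $\rho\in W^{2,p}_{\rm loc}$ for all $p<\infty$, so $\rho\in C^1$.

**Fact 3** (Billingsley 1968, Theorem 23.1, in vector form). If $\xi_t$ are stationary ergodic martingale differences with finite covariance $\Sigma$, then $\sqrt\alpha\sum_{t<\lfloor\cdot/\alpha\rfloor}\xi_t\Rightarrow\Sigma^{1/2}B$ on compact time intervals.

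**Fact 4** (Poincaré–Bendixson theory; Teschl 2012, Section 7.3). For a Lipschitz planar vector field, an $\omega$-limit set meets a transversal segment in at most one point. Hence a nonstationary point that belongs to its own $\omega$-limit set is periodic.

**Lemma 1.** *For $F\in\mathcal C$, equation (2) has a unique invariant law $\pi_F$, and $F\mapsto\pi_F$ is continuous in $W_2$. The solution $X^F$ started at $0$ satisfies $W_2(\mathcal L(X^F_s),\pi_F)\le Ce^{-(1-\gamma)s}$.*

*Proof.* Let $X,X'$ solve (2) for $F,G\in\mathcal C$ with the same Brownian motion. Variation of constants and Gronwall's inequality give
$$\|X_s-X'_s\|_c\le e^{-(1-\gamma)s}\|X_0-X_0'\|_c+\int_0^se^{-(1-\gamma)(s-u)}\|(F-G)(X'_u)\|_c\,du.$$
With $G=0$, the process $X'$ is Ornstein–Uhlenbeck, so $\sup_s\|X_s^F\|_{L^2}\le C$.

With $G=F$, the dynamics contracts pathwise and in $W_2$. This gives existence and uniqueness of $\pi_F$, a uniform bound on its second moment, and the stated rate.

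Finally, starting $X$ and $X'$ from their invariant laws and letting $s\to\infty$ gives
$$W_2(\pi_F,\pi_G)\le(1-\gamma)^{-1}\|F-G\|_{L^2(\pi_G)}.$$
Continuity follows by dominated convergence. ∎

**Lemma 2 (Averaging).** *The map $H$ is positively homogeneous. Let $\ell(F)=\int\langle F,d\sigma\rangle$, where $\sigma$ is a finite $\mathbb R^d$-valued measure with compact support. Then $\ell(\mathcal T_r)$ converges as $r\downarrow0$ if and only if $\ell(F)=\ell(H)$ for all $F\in\operatorname{Tan}$.*

*Proof.* Dilation by $s$ shifts the interval of integration in (3) by $-\ln s$. Thus $\|(A_n)_s(y)-A_n(y)\|_c\le2|\ln s|\,\|y\|_c/n$, and $H_s=H$.

By compactness, $\ell(\mathcal T_r)$ converges exactly when $\ell$ is constant on $\operatorname{Tan}$. In that case $\ell(A_n)=n^{-1}\int_0^n\ell(\mathcal T_{e^{-u}})\,du$ tends to the same constant, which therefore equals $\ell(H)$. ∎

**Lemma 3 (Separation).** *Let $\rho\in C^1(\mathbb R^d)$ with $\rho(0)>0$, and let $V$ be a Lipschitz vector field. If $\operatorname{div}(\rho V_r)=0$ for all $r>0$, then*
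$$\operatorname{div}V=0\quad\text{and}\quad\langle V(y),\nabla\rho(sy)\rangle=0\quad\text{for all }y\in\mathbb R^d,\ s>0.$$

*Proof.* Take $r=1/s$ and evaluate the product rule at $sy$. For each $s>0$,
$$\rho(sy)\operatorname{div}V(y)+s\langle V(y),\nabla\rho(sy)\rangle=0\quad\text{for a.e. }y.$$
Letting $s\to0$ along a sequence gives $\rho(0)\operatorname{div}V=0$ a.e. The second term then vanishes a.e., and everywhere by continuity. ∎

## Appendix C. Proofs of Theorem 1 and Proposition 1

From now on we translate so that $\theta^*=0$. In this appendix, $r=\sqrt\alpha$, $a=1-\alpha$ and $F=\mathcal T_r$.

### C.1 Reduction to Additive Martingale Noise

Set $\Delta(x,y)=r^{-1}\big(\widetilde{\mathcal T}(x,ry)-\widetilde{\mathcal T}(x,0)\big)-F(y)$. Then
$$Y_{t+1}=aY_t+\alpha F(Y_t)+\sqrt\alpha\,w(x_t)+\alpha\Delta(x_t,Y_t).\tag{7}$$
Both $w$ and $\Delta(\cdot,y)$ are centered under $\mu$. Define
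$$g=\sum_{k\ge1}P^kw,\qquad h(\cdot,y)=\sum_{k\ge1}P^k\Delta(\cdot,y).$$

The operator $P^k-\mu$ has norm at most $Cq^k$ on $L^\infty(\mu)$ and at most $2$ on $L^1(\mu)$. By interpolation its norm on $L^2(\mu)$ is at most $Cq^{k/2}$, so $g\in L^2(\mu)$.

By Assumption 2(2), the function $P\Delta(\cdot,y)-P\Delta(\cdot,y')$ is bounded by $C\|y-y'\|_c$. It is also centered. Assumption 2(1) then shows that $h(x,\cdot)$ is $C$-Lipschitz, uniformly in $x$. Moreover $h(x,0)=0$.

Define
$$\begin{aligned}
\xi_t&=w(x_t)+g(x_t)-g(x_{t-1}),&\eta_t&=\Delta(x_t,Y_t)+h(x_t,Y_t)-h(x_{t-1},Y_t),\\
u_t&=\sqrt\alpha\,g(x_{t-1})+\alpha h(x_{t-1},Y_t),& e_t&=h(x_t,Y_{t+1})-h(x_t,Y_t).
\end{aligned}$$
Both $\xi_t$ and $\eta_t$ are martingale differences for the filtration $\sigma(\theta_0,x_s:s\le t)$. The sequence $\xi_t$ is stationary and ergodic, and does not depend on $\alpha$. Since $\sum_{t<n}(\xi_t-w(x_t))$ is bounded in $L^2$, the limit $\Sigma$ exists and equals $\operatorname{Var}(\xi_0)$.

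The last two terms of (7) equal $\sqrt\alpha\,\xi_t+\alpha\eta_t+u_t-u_{t+1}+\alpha e_t$. Therefore
$$Y_n=a^nY_0+\alpha\sum_{t<n}a^{n-1-t}F(Y_t)+O_n+R_n,\tag{8}$$
where
$$O_n=\sqrt\alpha\sum_{t<n}a^{n-1-t}\xi_t,\qquad R_n=\sum_{t<n}a^{n-1-t}(\alpha\eta_t+u_t-u_{t+1}+\alpha e_t).$$
Orthogonality and equivalence of norms give $\|O_n\|_{L^2}\le C$.

Let $m_n=\max_{t\le n}\|Y_t\|_{L^2}$, which is finite by (7). We bound the three parts of $R_n$ in $L^2$.

- Since $\|\eta_t\|_{L^2}\le Cm_n$, orthogonality bounds the $\eta$ part by $C\sqrt\alpha\,m_n$.
- Summation by parts bounds the $u$ part by $2\max_{t\le n}\|u_t\|_{L^2}\le C\sqrt\alpha(1+m_n)$.
- By (7), $\|e_t\|_{L^2}\le C\|Y_{t+1}-Y_t\|_{L^2}\le C\sqrt\alpha(1+m_n)$. The $e$ part obeys the same bound, because $\alpha\sum_ka^k=1$.

Thus (8) gives
$$m_n\le\|Y_0\|_{L^2}+\gamma m_n+C+C\sqrt\alpha(1+m_n).$$
For small $\alpha$, it follows that $\bar m=\limsup_n\|Y_n\|_{L^2}$ is finite.

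The weights on any fixed initial segment in (8) vanish as $n\to\infty$. The same estimates therefore give $\bar m\le\gamma\bar m+C+C\sqrt\alpha(1+\bar m)$. Hence $\bar m\le C$ and $\limsup_n\|R_n\|_{L^2}\le C\sqrt\alpha$.

Now let $Z_0=0$ and $Z_{t+1}=aZ_t+\alpha F(Z_t)+\sqrt\alpha\,\xi_t$. This sequence satisfies (8) without the first and last terms. Using the contraction property in that identity, and in its difference with (8), we obtain
$$\sup_n\|Z_n\|_{L^2}\le C,\qquad\limsup_n\|Y_n-Z_n\|_{L^2}\le C\sqrt\alpha.$$

### C.2 Reduction to a Finite Horizon

Fix $S>0$ and let $N=\lfloor S/\alpha\rfloor$. For $n\ge N$, restart $Z$ from $0$ at time $n-N$, using the same noise. By stationarity, the restarted sequence has law $\mathcal L(Z_N)$ at time $n$. Each step contracts the distance between the two sequences by the factor $1-\alpha(1-\gamma)$. Hence
$$W_2(\mathcal L(Z_n),\mathcal L(Z_N))\le Ce^{-(1-\gamma)S}.$$
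Since $W_2$ is lower semicontinuous under weak convergence,
$$W_2\big(\mathcal L(Y^{(\alpha)}),\mathcal L(Z_N)\big)\le C\sqrt\alpha+Ce^{-(1-\gamma)S}.\tag{9}$$

### C.3 Passage to the Limit

Take any sequence $\alpha\to0$ along which $\mathcal T_{\sqrt\alpha}\to G$. Put $M_s=\sqrt\alpha\sum_{t<\lfloor s/\alpha\rfloor}\xi_t$. Then
$$Z_{\lfloor s/\alpha\rfloor}=\int_0^{\alpha\lfloor s/\alpha\rfloor}(\mathcal T_{\sqrt\alpha}-\mathrm{id})(Z_{\lfloor v/\alpha\rfloor})\,dv+M_s.$$
By Fact 3 and Skorokhod representation, we may assume that $M\to\Sigma^{1/2}B$ uniformly on $[0,S]$, almost surely. The drifts are uniformly Lipschitz and converge uniformly on the compact range of $X^G|_{[0,S]}$. Gronwall's inequality gives $Z_N\to X_S^G$ almost surely. It also gives $|Z_N|\le C_S\sup_{s\le S}|M_s|$.

The variables $|M_S|^2$ converge in law, and their means $\alpha N\operatorname{tr}\Sigma$ converge to the mean of the limit. So they are uniformly integrable. For every $b>0$, Doob's inequality gives
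$$\mathbb E\Big(\sup_{s\le S}|M_s|-b\Big)_+^2\le4\,\mathbb E(|M_S|-b)_+^2.$$
Hence $|Z_N|^2$ is uniformly integrable, and $\mathcal L(Z_N)\to\mathcal L(X^G_S)$ in $W_2$.

Combining this with (9) and Lemma 1, and then letting $S\to\infty$, we get $\mathcal L(Y^{(\alpha)})\to\pi_G$ in $W_2$. Lemma 1 also gives $\pi_{\mathcal T_{\sqrt\alpha}}\to\pi_G$. Every sequence $\alpha\to0$ has a subsequence of this kind, and every $G\in\operatorname{Tan}$ arises from one. Theorem 1 follows. ∎

### C.4 Proof of Proposition 1

Let $Y,Y'$ be independent with the scaled stationary law, and put $\Psi(y)=ay+\alpha F(y)$. Let $\varphi,\varphi_\Psi,\varphi_w$ be the characteristic functions of $Y$, $\Psi(Y)$ and $w(x_0)$. Stationarity says $\varphi(\zeta)=\varphi_\Psi(\zeta)\varphi_w(\sqrt\alpha\,\zeta)$.

Let $k(z)=e^{-|z|^2/2}$ and $z=y-y'$. Since $|\Psi(y)-\Psi(y')-z|\le C\alpha|z|$, for small $\alpha$ we have
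$$|k(\Psi(y)-\Psi(y'))-k(z)|\le C\alpha|z|^2e^{-|z|^2/8}\le C\alpha.$$
For standard normal $\zeta$, we have $\mathbb E|\varphi(\zeta)|^2=\mathbb E\,k(Y-Y')$, and likewise for $\varphi_\Psi$. Thus
$$\mathbb E\big[|\varphi_\Psi(\zeta)|^2\big(1-|\varphi_w(\sqrt\alpha\,\zeta)|^2\big)\big]\le C\alpha.$$
By tightness, $|\varphi_\Psi|\ge|\varphi|\ge\frac12$ on a fixed ball $|\zeta|\le\delta$. For independent copies $w,w'$ of the noise, it follows that
$$\int_{|\zeta|\le\delta}\mathbb E\,\frac{1-\cos(\sqrt\alpha\langle\zeta,w-w'\rangle)}{\alpha}\,d\zeta\le C.$$
Fatou's lemma gives $\mathbb E|w-w'|^2<\infty$, and so $\mathbb E|w|^2<\infty$. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

### D.1 Proof of Theorem 2

**(i) ⇔ (ii).** Suppose $Y^{(\alpha)}\Rightarrow\nu$. By Theorem 1, $\pi_F=\nu$ for every $F\in\operatorname{Tan}$, and the convergence holds in $W_2$.

Fix $\phi\in C_c^\infty$. Since $\int\mathcal A_F\phi\,d\nu=0$ for all $F\in\operatorname{Tan}$, the functional $\ell(F)=\int\langle F,\nabla\phi\rangle\,d\nu$ is constant on $\operatorname{Tan}$. By Lemma 2 this constant is $\ell(H)$. Hence $\int\mathcal A_H\phi\,d\nu=0$, and Fact 1 gives $\nu=\pi_H$. The converse is immediate.

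**(ii) ⇔ (iii).** By Theorem 1, (ii) says that $\pi_F=\pi_H$ for all $F\in\operatorname{Tan}$. By Fact 1, this is equivalent to
$$\int\langle F-H,\nabla\phi\rangle\,d\pi_H=0\quad\text{for all }F\in\operatorname{Tan},\ \phi\in C_c^\infty.\tag{10}$$
By Lemma 2, (10) is equivalent to (iii).

**The nondegenerate case.** Fact 2 provides $\rho$, and (10) reads $\operatorname{div}(\rho(F-H))=0$ for all $F\in\operatorname{Tan}$. Apply Lemma 2 with $\sigma=\nabla\phi\,dy$ and with $\sigma=\nabla\rho(y)\delta_y$. It shows that (D) and (N) together are equivalent to
$$\operatorname{div}(F-H)=0\quad\text{and}\quad\langle F-H,\nabla\rho\rangle=0\quad\text{for all }F\in\operatorname{Tan}.\tag{11}$$
By the product rule, (11) implies (10).

Conversely, assume (10) and let $V=F-H$ with $F\in\operatorname{Tan}$. Since $H$ is homogeneous, $V_r=F_r-H$, and $F_r\in\operatorname{Tan}$. So $\operatorname{div}(\rho V_r)=0$ for all $r>0$, and Lemma 3 gives (11). ∎

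### D.2 Proof of Corollary 1

Let $\rho$ be the density of $\mathcal N(m,Q^{-1})$. Put $v_F(y)=F(y)-y+\frac12\Sigma Qy$ and $c=\frac12\Sigma Qm$. By Fact 1, $\pi_F$ has density $\rho$ if and only if $\operatorname{div}(\rho(v_F-c))=0$.

Suppose the limit has density $\rho$. By Theorem 2, this equation holds for $F=H$. That is,
$$\operatorname{div}v_H(y)=\langle v_H(y)-c,Q(y-m)\rangle\quad\text{a.e.}$$
The left side is homogeneous of degree zero. The parts of degree two and one on the right must therefore vanish, and by continuity they vanish everywhere:
$$\langle v_H(y),Qy\rangle=0,\qquad\langle v_H(y),Qm\rangle+\langle c,Qy\rangle=0.$$
At $y=m$ these give $\langle\Sigma Qm,Qm\rangle=0$, so $m=0$.

Now $(v_F)_r=v_{F_r}$, so Lemma 3 gives $\operatorname{div}v_F=0$ and $\langle v_F(y),Qy\rangle=0$ for all $F\in\operatorname{Tan}$. By compactness, these identities are equivalent to (4).

Conversely, when $m=0$ they imply $\operatorname{div}(\rho v_F)=0$ for all $F\in\operatorname{Tan}$, and Theorem 1 gives the convergence. ∎

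## Appendix E. Proof of Theorem 3

**Part 1.** By Theorem 2, (DD) is sufficient. Suppose $Y^{(\alpha)}$ converges, and let $F,G\in\operatorname{Tan}$. The field $F-G$ is a locally uniform limit of gradients. So $F-G=\nabla\psi$ with $\psi\in C^1$ and $|\psi(y)|\le C|y|^2$.

By (10), $\int\langle\nabla\psi,\nabla\phi\rangle\rho\,dy=0$, and this extends to all $\phi\in C_c^1$. Take $\phi=\psi\,\chi(\cdot/n)$, where $\chi$ is a smooth cutoff equal to one on the unit ball. The term containing $\nabla\chi$ is at most $C\int_{|y|\ge n}|y|^2\rho\,dy$, which tends to zero. Hence $\int|\nabla\psi|^2\rho\,dy=0$. So $F=G$, and (DD) holds.

If the limit is Gaussian, it is nondegenerate by Fact 2. By (4), the gradient field $H=\lim_{r\downarrow0}\mathcal T_r$ has constant divergence. Weyl's lemma shows that $H$ is smooth, and homogeneity then makes it linear. Since $\mathcal T_r\to H$ locally uniformly, $\mathcal T$ is differentiable at $0$. Conversely, if $H$ is linear, then $\pi_H$ is Gaussian.

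**Part 2.** The mean operator of (5) is $\mathcal T+(K-I)(\mathcal T-\mathrm{id})$. It fixes $0$ and is a contraction with factor $\gamma+(1+\gamma)\|K-I\|_c<1$. Assumption 2 holds, with long-run covariance $K\Sigma K^\top\succ0$. The rescaled operators are $\mathrm{id}+K(\mathcal T_r-\mathrm{id})$, so (DD) implies convergence by Theorem 2.

If (DD) fails, choose distinct $F,G\in\operatorname{Tan}$ and set $V=F-G$. This field is not constant, since $V(0)=0$. So $M=\int\phi\,DV\,dy\ne0$ for some $\phi\in C_c^\infty$, where $DV$ is the a.e. defined Jacobian.

If the scaled steady state of (5) converges, condition (D) gives $0=\operatorname{div}(KV)=\operatorname{tr}(K\,DV)$. Integrating against $\phi$ yields $\operatorname{tr}(KM)=0$. ∎

## Appendix F. Proof of Theorem 4

Given $U$ as in the theorem and $G\in\mathcal C$, write $v_G=G-\mathrm{id}+\frac12\Sigma\nabla U$. Then $(v_G)_r=v_{G_r}$, and Fact 1 gives
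$$\pi_G\propto e^{-U}\iff\operatorname{div}(e^{-U}v_G)=0.\tag{12}$$

### F.1 Sufficiency

Under (6), $v_{\mathcal T_r}=\omega(r^2U)J\nabla U+o(1)$ locally uniformly. With $\Omega_r(u)=\int_0^ue^{-z}\omega(r^2z)\,dz$, the field
$$e^{-U}\omega(r^2U)J\nabla U=J\nabla(\Omega_r\circ U)$$
is divergence free. So $\operatorname{div}(e^{-U}v_G)=0$ for every $G\in\operatorname{Tan}$. By (12) and Theorem 1, $Y^{(\alpha)}$ converges to the law with density proportional to $e^{-U}$.

### F.2 Necessity

Suppose $Y^{(\alpha)}$ converges. Since (DD) fails, $V=F-H\not\equiv0$ for some $F\in\operatorname{Tan}$.

**A closed orbit.** By (10) and Lemma 3, the flow of $V$ preserves Lebesgue measure and each function $\rho(s\,\cdot)$. In particular it preserves $\pi_H$. By Poincaré recurrence, the open set $\{V\ne0\}$ contains a recurrent point. By Fact 4, its orbit $\Gamma$ is a simple closed curve. It avoids the origin, since $V(0)=0$.

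Each $\rho(s\,\cdot)$ is constant on $\Gamma$. So there is a positive $C^1$ function $p$ with
$$\rho(sy)=p(s)\quad\text{for all }y\in\Gamma,\ s\ge0.$$
The function $p$ is not constant, because the cone over $\Gamma$ has infinite area.

**The orbit is a polar graph.** If $y$ and $\lambda y$ both lay on $\Gamma$ with $0<\lambda<1$, then $p(s)=p(\lambda^ns)\to p(0)$ for all $s$. If $V(y)$ were parallel to $y$ at some $y\in\Gamma$, then $p'(s)=\langle y,\nabla\rho(sy)\rangle=0$ for all $s$. Either would make $p$ constant.

So the radial projection of $\Gamma$ to the unit circle is injective, hence onto, and $\Gamma$ crosses each ray transversally. Define $U(sy)=s^2$ for $y\in\Gamma$ and $s\ge0$. Then $U$ is $C^1$, positive off the origin and homogeneous of degree two.

On $\Gamma$, Euler's identity gives $\nabla U=2JV/\langle JV,y\rangle$, which is Lipschitz. By homogeneity, $\nabla U$ is Lipschitz on $\mathbb R^2$.

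**The density is exponential in $U$.** Write $\rho=\beta(U)$. The field $\rho(H-\mathrm{id})-\frac12\Sigma\nabla\rho$ is continuous and divergence free, so its flux across $s\Gamma$ vanishes. With $\mathbf n=\nabla U/|\nabla U|$, homogeneity turns this into
$$\beta(s^2)\int_\Gamma\langle H-\mathrm{id},\mathbf n\rangle=\tfrac12\beta'(s^2)\int_\Gamma\langle\Sigma\nabla U,\mathbf n\rangle.$$
The integral on the right is positive. Hence $\rho\propto e^{-\kappa U}$, with $\kappa>0$ by integrability. Replace $U$ by $\kappa U$.

**The form of the tangent maps.** Let $G\in\operatorname{Tan}\cup\{H\}$. By (12) and Lemma 3,
$$\operatorname{div}v_G=0,\qquad\langle v_G,\nabla U\rangle=0.\tag{13}$$
The first identity gives $v_G=J\nabla\psi$ for some $\psi\in C^1$. The second says that $\psi$ is constant on each level curve of $U$, since these curves are connected. So, off the origin, $v_G$ is a function of $U$ times $J\nabla U$.

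**The form of $\mathcal T$.** Fix $y_0$ with $U(y_0)=1$. For any $G\in\mathcal C$, define
$$\omega_G(s^2)=\frac{\langle v_G(sy_0),J\nabla U(y_0)\rangle}{s\,|\nabla U(y_0)|^2},\qquad E_G=v_G-\omega_G(U)\,J\nabla U.$$
The function $\omega_G$ is bounded and continuous on $(0,\infty)$, and $E_{G_r}=(E_G)_r$.

The restriction of $E_G$ to the unit circle depends continuously on $G$ in the supremum norm. We have just shown that it vanishes for $G\in\operatorname{Tan}$. Hence $(E_{\mathcal T})_r=E_{\mathcal T_r}\to0$ uniformly on the unit circle. This is (6) with $\omega=\omega_{\mathcal T}$.

### F.3 Uniqueness of the Covariance up to Scale

Suppose convergence also holds for the same $\mathcal T$ with covariance $\Sigma'\succ0$. The maps $H$ and $V$ do not depend on the noise, so the argument above applies with the same closed orbit $\Gamma$. The second limit therefore has density proportional to $e^{-cU}$ for some $c>0$.

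Applying (13) with $G=H$ for both covariances gives
$$\langle\nabla U,\Sigma\nabla U\rangle=2\langle\mathrm{id}-H,\nabla U\rangle=c\,\langle\nabla U,\Sigma'\nabla U\rangle.$$
The normal $\nabla U$ to the closed curve $\Gamma$ takes every direction. Hence $\Sigma=c\,\Sigma'$. ∎
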